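# Linear Visualizations of Generalized Steiner Sets: a Sharp Error Bound for Polytopes and Convergence of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Steiner sets embed the convex compact subsets of $\mathbb R^m$ in a Banach space so that Minkowski combinations become linear combinations. A computation keeps finitely many directions and recovers a polyhedron from them. In the plane this polyhedron still depends Minkowski linearly on the original set. We show that for $m\ge3$ no sequence of Minkowski linear schemes with polyhedral values converges, however the polyhedra are formed. On an explicit family of smooth sets lying between the balls of radius 1 and 2, the infimum of the worst-case Hausdorff error of polytope-valued linear schemes is exactly $(m-2)/(m+1)$.

We also prove a rigidity theorem. For $m\ge3$, a linear scheme with error $\varepsilon$ on finitely many suitable test sets reproduces the Hessian of every $C^4$ support function, locally in total variation, up to $O(\varepsilon\log(1/\varepsilon))$. Linearity and accuracy are needed only on an open cone of directions, so the theorem applies to the order relations of set optimization. For $m=3$ we construct schemes which show that the logarithm cannot be removed.

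**Key Words:** Set optimization, Generalized Steiner set, Minkowski addition, Polytope approximation, Support function, Korovkin theorem

**Mathematics subject classifications (MSC 2020):** 52A27, 41A36, 49J53

## 1 Introduction.

In the set approach to set optimization, the values of the objective map are compared as whole sets. For convex values, comparisons, differences and derivatives can be expressed through supporting points [3]. Baier, Eichfelder and Gerlach [1] collect the Steiner points of the supporting faces of a set in a generalized Steiner set. This embedding is Minkowski linear, and this is why their directional derivative has a sum rule and a product rule. Following [2], they return from the Banach space to sets by a visualization whose positive part is an intersection of half-spaces.

A computation can keep only finitely many directions, see for instance [4]. The embedding then remains linear, and the positive part becomes a polyhedron. For two objectives, the case of all numerical illustrations in [1], this polyhedron depends linearly on the set. For three or more objectives it does not in general, and one may hope to repair this by choosing better directions or another way of forming the polyhedron. Two recent results support this hope. Rieger's projector [5, Lemma 29], which represents a set by a tuple of points, is linear when tuples are added componentwise. Houska, Müller and Villanueva [6] show that Minkowski classes of polytopes with a suitable common configuration approximate convex bodies to any accuracy.

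We prove that no such repair exists for $m\ge3$. Every Minkowski linear map with polytope values moves some convex subset of the unit ball by at least $1/8$ in the Hausdorff metric. On a natural test family we determine the optimal error exactly. The obstruction lies in the polyhedral values, since linear schemes with curved values and finitely many directions do converge.

Our second result shows what such schemes have to do. For $m\ge3$, a linear scheme which approximates the position of finitely many test sets must also approximate the curvature of all smooth sets. We prove the rate $\varepsilon\log(1/\varepsilon)$ for $C^4$ support functions and show that it is optimal for $m=3$. In particular, for three or more objectives no convergent approximation by polytopes obeys a chain rule for the directional derivative of [1].

Section 2 collects the notation and some tools. In Section 3 we introduce linear schemes and determine the optimal error for polytopes. Section 4 contains the rigidity theorem and the example showing its sharpness, and ends with a comparison with earlier work.

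## 2 Notation and basic results.

We write $|\cdot|$ for the Euclidean and the spectral norm, $\mathcal B$ for the unit ball, $S_{m-1}$ for the unit sphere, and $e^1,\dots,e^m$ for the unit vectors. Inequalities between symmetric matrices refer to the semidefinite order. "Homogeneous" means positively homogeneous of degree one. If the distributional Hessian of $f$ is a measure, $|\nabla^2f|(\omega)$ is its total variation on $\omega$. The letter $c$ denotes positive constants which may change from line to line.

Let $\mathcal C(\mathbb R^m)$ be the family of nonempty convex compact sets, with the Hausdorff metric $d_H$. The support function of $A$ is $h_A(l):=\sup_{a\in A}l^\top a$. We denote the supporting face in direction $l$ by $Y(l,A)$ and the Steiner point by $\operatorname{St}$. For $\mathcal T\subset S_{m-1}$, the embedding of [1] is
$$J_{\mathcal T}(A):=(\operatorname{St}(Y(l,A)))_{l\in\mathcal T}.$$
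It is Minkowski linear [1, Lemma 3.10] and determines $h_A(l)=l^\top\operatorname{St}(Y(l,A))$ for $l\in\mathcal T$. Its positive part is
$$P_{\mathcal T}(J_{\mathcal T}(A))=\{y\in\mathbb R^m\mid l^\top y\le h_A(l)\text{ for all }l\in\mathcal T\}.$$
We also use the Minkowski linear functional $\nu(A):=\sum_i(h_A(e^i)+h_A(-e^i))$. It satisfies $\operatorname{diam}A\le\nu(A)$, and $\nu(A)\le2m$ for $A\subset\mathcal B$.

The following assumption holds throughout.

**Assumption 1.** *We have $m\ge2$, and $\Omega$ is a nonempty open subset of $\mathbb R^m\setminus\{0\}$ with $\lambda\Omega=\Omega$ for all $\lambda>0$.*

The main cases are $\Omega=\mathbb R^m\setminus\{0\}$ and the cones of set optimization. For a closed, pointed, convex ordering cone $C$ with nonempty interior and dual cone $C^*$, these are $\Omega_u:=\operatorname{int}C^*$, $\Omega_\ell:=-\Omega_u$ and $\Omega_s:=\Omega_u\cup\Omega_\ell$. For $\diamond\in\{\ell,u,s\}$ put $\mathcal T_\diamond:=S_{m-1}\cap\operatorname{cl}\Omega_\diamond$ and $J_\diamond:=J_{\mathcal T_\diamond}$. The derivative $DF^{\mathcal{GS}}_\diamond(x;v)$ of [1, Definition 4.9] is the one-sided directional derivative of $J_\diamond\circ F$ in the supremum norm. If it exists, then $l^\top DF^{\mathcal{GS}}_\diamond(x;v)(l)$ is the directional derivative of $h_{F(\cdot)}(l)$.

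Let $X$ be the space of homogeneous functions of class $C^2$ on $\mathbb R^m\setminus\{0\}$, with norm $\|h\|_X:=\max_{S_{m-1}}(|h|+|\nabla^2h|)$. A homogeneous function which is locally convex outside the origin is convex, and hence a support function. Since $\nabla^2h(l)l=0$, and since the Hessian of $|\cdot|$ at a unit vector $l$ is $I-ll^\top$,
$$\|h\|_X|\cdot|\pm h\quad\text{are support functions for every }h\in X.\tag{1}$$
Let $\mathcal S$ be the family of all $A\in\mathcal C(\mathbb R^m)$ which are contained in $\mathcal B$ and are Minkowski summands of $\mathcal B$. For $h\ne0$, the functions $\frac12(|\cdot|\pm h/\|h\|_X)$ are the support functions of two sets $A_\pm(h)\in\mathcal S$, and
$$h=\|h\|_X\,(h_{A_+(h)}-h_{A_-(h)}).\tag{2}$$

Let $\varphi$ be a smooth radial probability density supported in $\{\eta/2\le|z|\le\eta\}$. The regularization
$$\mathcal R_\eta h(l):=\int h(l+|l|z)\varphi(z)\,dz$$
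maps support functions to support functions which are smooth outside the origin [7, Theorem 3.4.1].

For local arguments put $d:=m-1$, and let $D_j\subset\mathbb R^d$ be the closed ball of radius $j$ about the origin. A *chart* consists of orthonormal coordinates $l=(l',l_m)$ and a number $r>0$. The *cone over* $D_j$ is $\{\lambda(rx,1)\mid\lambda>0,\ x\in D_j\}$. For a homogeneous function $h$ we put $h^\vee(x):=h(rx,1)$. At $l=\lambda(rx,1)$ we have
$$\nabla^2h(l)=\frac1{r^2\lambda}\,G^\top\nabla^2h^\vee(x)\,G,\qquad G:=(I_d,\,-rx).\tag{3}$$
By mollifying $h^\vee$, we can use (3) to transfer convexity and local bounds on the total variation of the Hessian between $h^\vee$ and $h$.

For a subspace $V\subset\mathbb R^d$, let $\nabla_V$ and $\Delta_V$ be the gradient and the Laplacian along $V$.

**Lemma 2.1.** *Let $f\in C^2(D_4)$ be convex along all lines parallel to $V$, with $|f|\le\varepsilon$. Then $|\nabla_Vf|\le2\varepsilon$ on $D_3$ and $\int_{D_3}\Delta_Vf\le c\varepsilon$. Moreover, every convex $f$ on $D_4$ with $|f|\le\varepsilon$ satisfies $|\nabla^2f|(D_3)\le c\varepsilon$.*

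*Proof.* The gradient bound follows from convexity on segments of length one. For the other bounds, test the nonnegative measure $\Delta_Vf$ with a cutoff function and integrate by parts twice. The norm of a positive semidefinite matrix is at most its trace. $\square$

Finally, we use the following case of the Mikhlin multiplier theorem [8, Theorem 6.2.7]. If a Fourier multiplier $\mathcal M$ on $\mathbb R^d$ has a symbol which is smooth outside the origin and positively homogeneous of degree zero, then
$$\operatorname{vol}\{|\mathcal Mf|>t\}\le c\|f\|_{L^1}/t\qquad\text{for all }f\in C_c^\infty(\mathbb R^d),\ t>0.\tag{4}$$

## 3 Linear visualization schemes

### 3.1 Linear schemes and the chain rule.

**Definition 3.1.** A *scheme* on $\Omega$ is a map $\Phi$ which assigns to every $A\in\mathcal C(\mathbb R^m)$ a nonempty closed convex set whose support function is finite on $\Omega$. It is *linear* if
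$$h_{\Phi(\alpha A+\beta B)}=\alpha h_{\Phi(A)}+\beta h_{\Phi(B)}\quad\text{on }\Omega$$
for all $A,B\in\mathcal C(\mathbb R^m)$ and $\alpha,\beta\ge0$. It *uses finitely many directions* if, for some finite $\mathcal T$, the set $\Phi(A)$ depends only on $J_{\mathcal T}(A)$. Its *error* on a family $\mathcal A$ is
$$\operatorname{err}(\Phi,\mathcal A):=\sup\{|h_{\Phi(A)}(l)-h_A(l)|\mid A\in\mathcal A,\ l\in\Omega\cap S_{m-1}\}.$$

For $\Omega=\mathbb R^m\setminus\{0\}$ the error is the worst-case Hausdorff distance. Our lower bounds do not require that $\Phi$ be continuous or monotone, or that it use finitely many directions.

**Example 3.2.** Let $m=2$, and let $\mathcal T\subset S_1$ be finite with angles less than $\pi$ between neighbors. The support function of the polygon $\Phi(A):=P_{\mathcal T}(J_{\mathcal T}(A))$ equals $h_A$ on $\mathcal T$ and is linear between neighboring directions. Hence $\Phi$ is linear. Its error on the convex subsets of $\mathcal B$ tends to zero as $\mathcal T$ becomes dense.

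Linearity is forced if the derivative of the visualized map is to be determined by the derivative of the original map.

**Lemma 3.3.** *Let $\Phi:\mathcal C(\mathbb R^m)\to\mathcal C(\mathbb R^m)$ satisfy $\Phi(\{0\})=\{0\}$. Suppose that there is a map $\Lambda$ such that, for every $F(x)=A+xB$ with $A,B\in\mathcal C(\mathbb R^m)$, the chain rule*
$$D(\Phi\circ F)^{\mathcal{GS}}_\diamond(x;v)=\Lambda\big(DF^{\mathcal{GS}}_\diamond(x;v)\big)$$
*holds whenever $x\ge0$ and $x+v\ge0$. Then $\Phi$ is linear on $\Omega_\diamond$.*

*Proof.* Fix $l\in\mathcal T_\diamond$. The function $x\mapsto h_{\Phi(A+xB)}(l)$ has one-sided derivatives on $[0,\infty)$, so it is continuous there. Its right derivative is the constant $l^\top\Lambda(J_\diamond(B))(l)$, so it is affine with a slope independent of $A$. The choice $A=\{0\}$ identifies the slope as $h_{\Phi(B)}(l)$. Thus $h_{\Phi(A+xB)}(l)=h_{\Phi(A)}(l)+xh_{\Phi(B)}(l)$ for $x\ge0$, which gives both homogeneity and additivity. $\square$

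A linear scheme induces a linear operator on differences of support functions,
$$T(h_A-h_B):=h_{\Phi(A)}-h_{\Phi(B)}\quad\text{on }\Omega.$$
It is well defined because $h_A-h_B=h_{A'}-h_{B'}$ means $A+B'=A'+B$. It maps support functions to restrictions of support functions. By (2) it is defined on $X$, and
$$|Th-h|\le2\|h\|_X\operatorname{err}(\Phi,\{A_+(h),A_-(h)\})\quad\text{on }\Omega\cap S_{m-1}.\tag{5}$$

Using finitely many directions is no obstacle in itself.

**Proposition 3.4.** *For every $\varepsilon>0$ there is a linear scheme on $\mathbb R^m\setminus\{0\}$ which uses finitely many directions and satisfies $d_H(\Phi(A),A)\le\varepsilon$ for all $A\in\mathcal C(\mathbb R^m)$ with $A\subset\mathcal B$.*

*Proof.* The substitution $y=l+|l|z$ shows that $\|\mathcal R_\eta g\|_X\le c_\eta\sup_{S_{m-1}}|g|$ for every locally bounded homogeneous Borel function $g$. Let $\mathcal T$ be a finite $\delta$-net of the sphere containing all $\pm e^i$. Let $t(l)$ be the point of $\mathcal T$ nearest to $l/|l|$, with a fixed order to break ties. Put
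$$z_A:=\operatorname{St}(Y(e^1,A)),\qquad A':=A-\{z_A\},\qquad g_A(l):=|l|\,h_{A'}(t(l)).$$
Since $0\in A'$, we have $|g_A-h_{A'}|\le\delta\nu(A)$ on the sphere. By (1) and the convexity of $\mathcal R_\eta h_{A'}$,
$$h_{\Phi(A)}(l):=\mathcal R_\eta g_A(l)+c_\eta\delta\nu(A)|l|+z_A^\top l$$
is a support function. It depends linearly on $J_{\mathcal T}(A)$, and on the sphere it differs from $h_A$ by at most $(\eta+2c_\eta\delta)\nu(A)$. Choose first $\eta$ and then $\delta$ small. $\square$

### 3.2 The optimal error for polytopes.

For a symmetric $m\times m$ matrix $M$ put $k_M(l):=l^\top Ml/|l|$. For orthonormal vectors $l,e$ one computes
$$e^\top\nabla^2k_M(l)\,e=2e^\top Me-l^\top Ml.\tag{6}$$
Hence, for $I\le M\le2I$, the function $k_M$ is the support function of a set $K_M$ with $\mathcal B\subset K_M\subset2\mathcal B$. Let $\mathcal Q$ be the family of these sets.

**Theorem 3.5.** *Let $\Omega=\mathbb R^m\setminus\{0\}$. Every linear scheme whose values are polytopes satisfies*
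$$\operatorname{err}(\Phi,\mathcal Q)\ge\frac{m-2}{m+1}.$$
*The constant is optimal. It is approached by linear schemes which use finitely many directions and whose values are zonotopes.*

*Proof.* Write $T_M:=Tk_M$. These functions are continuous, homogeneous and piecewise linear, and they depend linearly on $M$. So there is one finite arrangement of hyperplanes $e^\perp$, $|e|=1$, on whose cells all $T_M$ are linear.

For a point $l$ lying on exactly one hyperplane $e^\perp$, let $w_l(M)$ be the jump of the derivative of $T_M$ in direction $e$ at $l$. The measure $\nabla^2T_M$ is carried by the hyperplanes and has surface density $w_l(M)ee^\top$ on $e^\perp$. The functional $w_l$ is linear, and it is nonnegative for $I\le M\le2I$. The choice $M=2I-ee^\top$ gives
$$w_l(ee^\top)\le2w_l(I).$$
With $E_{ij}:=\frac12(e^i(e^j)^\top+e^j(e^i)^\top)$ we have $ee^\top=\sum_{i,j}e_ie_jE_{ij}$. We therefore obtain the inequality of measures
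$$\sum_{i,j}\partial_i\partial_jT_{E_{ij}}\le2\Delta T_I,\tag{7}$$
in which the arrangement no longer appears.

Test (7) with the density of the standard Gaussian measure $\gamma$. Integration by parts gives
$$\int\big(T_{ll^\top}(l)-T_I(l)\big)\,d\gamma(l)\le2\int(|l|^2-m)\,T_I(l)\,d\gamma(l).$$
Let $p$ and $q$ be the averages of $T_I(u)$ and $T_{uu^\top}(u)$ over $u\in S_{m-1}$. Since $\int|l|^3d\gamma=(m+1)\int|l|\,d\gamma$, polar coordinates yield $(m+1)q-p\le2p$, that is,
$$q\le\frac{3p}{m+1}.\tag{8}$$
Let $\varepsilon:=\operatorname{err}(\Phi,\mathcal Q)$. We have $k_{I+uu^\top}(u)=2$ and $k_{2I-uu^\top}(u)=1$. Averaging the corresponding errors over $u$ and using (8), we find
$$\varepsilon\ge2-p-q\ge2-\frac{m+4}{m+1}\,p,\qquad\varepsilon\ge2p-q-1\ge\frac{2m-1}{m+1}\,p-1.$$
The first inequality proves the lower bound if $p\le1$, and the second proves it if $p\ge1$.

For optimality, let $\tau>0$, let $\pi$ be a finitely supported probability measure on the orthonormal pairs $(l,e)$, and let $\beta$ be the average of $|u_1|$ over the sphere. Define
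$$h_{\Phi(A)}(u):=\frac1\beta\int\frac{h_A(l+\tau e)+h_A(l-\tau e)-2h_A(l)}{\tau^2}\,|e^\top u|\,d\pi(l,e).$$
The second differences are nonnegative. So $\Phi$ is a linear zonotope-valued scheme using finitely many directions.

Let $\tau\to0$, and let $\pi$ converge weakly to the rotation invariant measure. For $A=K_M$, the difference quotient tends uniformly to (6). The average of (6) over unit vectors $l\perp e$ is
$$\frac{(2m-1)e^\top Me-\operatorname{tr}M}{m-1}.$$
For a unit vector $u$, the spherical average of $\beta^{-1}|e^\top u|\,ee^\top$ is $(I+uu^\top)/(m+1)$. Indeed, this matrix is invariant under the orthogonal maps fixing $u$, has trace one, and has the eigenvalue $2/(m+1)$ in direction $u$. By equicontinuity it follows that
$$h_{\Phi(K_M)}(u)-u^\top Mu\ \longrightarrow\ \frac{m-2}{m^2-1}\,(\operatorname{tr}M-m\,u^\top Mu)$$
uniformly in $M$ and $u$. Since $|\operatorname{tr}M-m\,u^\top Mu|\le m-1$ for $I\le M\le2I$, the proof is complete. $\square$

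The supremum over $\mathcal Q$ is attained, because $T_M$ is linear in $M$. After scaling by $1/2$, some convex subset of $\mathcal B$ is thus moved by at least $(m-2)/(2m+2)$. For $m\ge3$ this is at least $1/8$.

## 4 Convergence of curvature

Theorem 3.5 uses all directions, while a set order relation sees only those in $\mathcal T_\diamond$. We now prove a local result which applies to arbitrary linear schemes.

### 4.1 An estimate for convexity preserving operators.

In this subsection $\|g\|$ is the norm of $C^2(D_7)$, and $\mu(\varepsilon):=\varepsilon\log(2+1/\varepsilon)$. For $\rho=0$, the next statement concerns linear operators which preserve convexity.

**Proposition 4.1.** *Let $d\ge2$ and $\varepsilon>0$. Let $L:C^2(D_7)\to C(D_5)$ be linear, and let $\rho\in C(D_5)$ be convex. Assume that*

*(i) $|\rho|\le\varepsilon$, and $|Lp-p|\le\varepsilon$ on $D_5$ for all monomials $p$ of degree at most four;*

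*(ii) $Lg+\|g\|\rho$ is convex whenever $g$ is convex.*

*Then, with $c$ depending only on $d$,*
$$|\nabla^2(Lf-f)|(\operatorname{int}D_1)\le c\,\mu(\varepsilon)\,\|f\|_{C^4(D_7)}\quad\text{for }f\in C^4(D_7),\tag{9}$$
$$|\nabla^2(Lg-g)|(\operatorname{int}D_1)\le c\,(1+\varepsilon)\,\|g\|\quad\text{for }g\in C^2(D_7).\tag{10}$$

*Proof.* Convolving $\rho$ and all $Lg$ with a sufficiently narrow mollifier preserves the hypotheses on $D_4$, with $2\varepsilon$ in place of $\varepsilon$. Total variation on an open set is lower semicontinuous. So we may assume that these functions are smooth on $D_4$. Put $U_g:=Lg-g$. Fix a smooth $\chi\ge0$ with support in $D_3$ which equals one on $D_2$.

*Step 1: a weak estimate for cubic polynomials.* Let $u$ be a unit vector, and let $g$ be a fixed polynomial in $u^\top x$ of degree at most three. Suppose first that $g$ is convex on $D_7$. Since $g$ is constant along $u^\perp$, both $U_g+\|g\|\rho$ and $\rho$ are convex along $u^\perp$. Both are bounded by $c\varepsilon$. Lemma 2.1 and the product rule give
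$$\|\Delta_{u^\perp}(\chi U_g)\|_{L^1}\le c\varepsilon.\tag{11}$$
Adding and subtracting a multiple of $(u^\top x)^2$ removes the convexity assumption.

If $u$ ranges over a nonempty open subset of the sphere, the powers $(u^\top x)^k$, $0\le k\le3$, span all polynomials of degree at most three. As $d\ge2$, we can choose two finite sets $\mathcal U_1,\mathcal U_2$ of unit vectors, each with this spanning property, such that $\mathcal U_1\cap(\pm\mathcal U_2)=\emptyset$. Choose $\beta_1,\beta_2$, smooth outside the origin and positively homogeneous of degree zero, with $\beta_1+\beta_2=1$ and $\beta_j=0$ near $\pm\mathcal U_j$.

Let $p$ be a monomial of degree at most three. For $j=1,2$ write $p=\sum_{u\in\mathcal U_j}g_u$, where $g_u$ is a polynomial in $u^\top x$ of degree at most three. Taking Fourier transforms, we obtain
$$\partial_a\partial_b(\chi U_p)=\sum_{j=1}^2\sum_{u\in\mathcal U_j}\mathcal M_u\,\Delta_{u^\perp}(\chi U_{g_u}),$$
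where $\mathcal M_u$ has the symbol $\beta_j(\xi)\xi_a\xi_b/(|\xi|^2-(u^\top\xi)^2)$. These symbols are smooth outside the origin. By (4) and (11),
$$\operatorname{vol}\{x\in D_2\mid|\nabla^2U_p(x)|>t\}\le c\varepsilon/t\quad\text{for all }t>0.\tag{12}$$

*Step 2: a strong estimate for cubic polynomials.* Fix a polynomial $p$ of degree at most three which is convex on $D_7$, and put $\Gamma:=\nabla^2(U_p+\|p\|\rho)$. By Lemma 2.1 for $\rho$, the estimate (12) also holds for $\Gamma$. By (ii), $\Gamma\ge-\nabla^2p\ge-cI$. Hence $\sigma:=\max\{0,-\lambda_{\min}(\Gamma)\}$ satisfies $\sigma\le\min\{c,|\Gamma|\}$, and
$$\int_{D_2}\sigma\le\int_0^c\min\{\operatorname{vol}D_2,\ c\varepsilon/t\}\,dt\le c\mu(\varepsilon).$$
We have $|\Gamma|\le\operatorname{tr}\Gamma+2d\sigma$. Multiply this by a nonnegative cutoff function supported in $D_2$ and equal to one on $D_1$, and integrate. After two integrations by parts the trace term is at most $c\varepsilon$. Using Lemma 2.1 for $\rho$ again, we get
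$$\int_{D_1}|\nabla^2U_p|\le c\mu(\varepsilon).\tag{13}$$
Every monomial of degree at most three is a difference of two such polynomials, so it satisfies (13) too.

*Step 3: general functions.* Let $\|f\|_{C^4(D_7)}\le1$. For $z\in D_3$, let $p_z$ be the cubic Taylor polynomial of $f$ at $z$, and put $q_z(x):=|x-z|^4$. We have $|\nabla^2(f-p_z)(x)|\le c|x-z|^2$ and $\nabla^2q_z(x)\ge4|x-z|^2I$. So there are constants $c_1,c_2$ such that both functions $c_1q_z\pm(f-p_z)$ are convex with norm at most $c_2$. By (ii),
$$|\nabla^2L(f-p_z)(z)|\le s(z):=\Delta(c_1Lq_z+c_2\rho)(z),$$
where all derivatives are taken in $x$ and then evaluated at $x=z$.

Write $q_z(x)=\sum_{|\alpha|\le4}a_\alpha(z)x^\alpha$ with polynomial coefficients $a_\alpha$. Since $\Delta q_z(z)=0$,
$$s=c_1\sum_{|\alpha|\le4}a_\alpha\,\Delta U_{x^\alpha}+c_2\Delta\rho.$$
Integration by parts and (i) give $\int\chi s\le c\varepsilon$.

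Finally, write $p_z(x)=\sum_{|\alpha|\le3}b_\alpha(z)x^\alpha$ with bounded coefficients. Since $\nabla^2(f-p_z)(z)=0$,
$$|\nabla^2U_f|\le\sum_{|\alpha|\le3}|b_\alpha|\,|\nabla^2U_{x^\alpha}|+s.$$
Together with (13), this proves (9).

For (10), let $\|g\|\le1$ and $q(x):=|x|^2$. The functions $c_3q\pm g$ are convex for a suitable constant $c_3$. By (ii), $|\nabla^2Lg|\le\Delta(c_3Lq+c_4\rho)$, where $c_3Lq+c_4\rho$ is convex and bounded by $c(1+\varepsilon)$. Lemma 2.1 completes the proof. $\square$

For $d=1$ the proposition is false, as piecewise linear interpolation shows.

### 4.2 The rigidity theorem.

For a smooth convex set, the eigenvalues of $\nabla^2h_A(l)$ on $l^\perp$, $|l|=1$, are the principal radii of curvature. The following theorem is our main result on general linear schemes.

**Theorem 4.2.** *Let $m\ge3$, and let $\omega\subset\Omega$ be compact. There is a finite family $\mathcal S_0\subset\mathcal S$ such that the following holds for $A\in\mathcal C(\mathbb R^m)$.*

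*(a) If $h_A\in C^4(\mathbb R^m\setminus\{0\})$, there is $c=c(A,\omega,\Omega)$ such that, for every $\varepsilon>0$, every linear scheme on $\Omega$ with $\operatorname{err}(\Phi,\mathcal S_0)\le\varepsilon$ satisfies*
$$|\nabla^2(h_{\Phi(A)}-h_A)|(\omega)\le c\,\varepsilon\log(2+1/\varepsilon).$$

*(b) If $h_A\in C^2(\mathbb R^m\setminus\{0\})$ and $\Phi_k$ are linear schemes on $\Omega$ with $\operatorname{err}(\Phi_k,\mathcal S_0)\to0$, then $|\nabla^2(h_{\Phi_k(A)}-h_A)|(\omega)\to0$.*

*Proof.* Choose finitely many charts such that the cones over $\operatorname{int}D_1$ cover $\omega$ and the cones over $D_7$ lie in $\Omega$. By (3), it suffices to work in one chart.

Choose $\lambda\in(0,1)$ such that $\{l\ne0\mid\lambda|l|\le l_m\}$ is the cone over $D_{11/2}$. Let $R$ be the regularization $\mathcal R_\eta$ of the support function $\max\{0,|l|-l_m/\lambda\}$. For small $\eta$, it vanishes on the cone over $D_5$. Outside the cone over $\operatorname{int}D_6$, it equals $c'|l|-l_m/\lambda$ with $c'\ge1$. Comparing Hessians, we see that
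$$h+\|h\|_XR\ \text{ is convex whenever }h\in X\text{ and }h^\vee\text{ is convex on }D_6.\tag{14}$$

Fix a smooth cutoff function $\zeta$ which equals one on $D_6$ and has support in $\operatorname{int}D_7$. For $g\in C^2(D_7)$, let $Eg\in X$ be the function with $(Eg)^\vee=\zeta g$ which vanishes outside the cone over $D_7$. Then $\|Eg\|_X\le c_0\|g\|$. Define
$$Lg:=(TEg)^\vee,\qquad\rho:=c_0(TR)^\vee.$$
The function $\rho$ is convex, and (14) gives hypothesis (ii) of Proposition 4.1. Put the sets $A_\pm(R)$ and $A_\pm(Ex^\alpha)$, $|\alpha|\le4$, into $\mathcal S_0$. Since $R^\vee=0$ on $D_5$, inequality (5) gives hypothesis (i) with $c\varepsilon$ in place of $\varepsilon$.

Let $f:=h_A^\vee$. On $D_5$ we have
$$h_{\Phi(A)}^\vee-f=(Lf-f)+\big(T(h_A-Ef)\big)^\vee.$$
The function $h_A-Ef$ vanishes on the cone over $D_6$, so (14) applies to it with both signs. Hence both functions $c\rho\pm(T(h_A-Ef))^\vee$ are convex. By Lemma 2.1 for $\rho$, the Hessian of the last term above has total variation at most $c\varepsilon$ on $D_1$.

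Now (a) follows from (9). For (b), approximate $f$ in $C^2(D_7)$ by a smooth function, apply (9) to that function, and apply (10) to the remainder. $\square$

**Corollary 4.3.** *Let $m\ge3$. There is $c(\Omega)>0$ such that every linear scheme on $\Omega$ for which $\Phi(\mathcal B)$ is a polyhedron satisfies $\operatorname{err}(\Phi,\mathcal S)\ge c(\Omega)$. Moreover, no sequence of such schemes satisfies $h_{\Phi_k(A)}(l)\to h_A(l)$ for all $A\in\mathcal S$ and $l\in\Omega$.*

*Proof.* Let $\omega\subset\Omega$ be a closed ball. The Hessian of $h_{\Phi(\mathcal B)}$ is singular with respect to Lebesgue measure, so
$$|\nabla^2(h_{\Phi(\mathcal B)}-h_{\mathcal B})|(\omega)\ge|\nabla^2h_{\mathcal B}|(\omega)>0.$$
The first claim follows from Theorem 4.2 (a). Pointwise convergence of finite convex functions is locally uniform. So the second claim follows from Theorem 4.2 (b), applied on a smaller cone which contains $\omega$ and whose intersection with the sphere is relatively compact in $\Omega$. $\square$

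By Lemma 3.3, the corollary covers all polytope-valued maps with $\Phi(\{0\})=\{0\}$ which obey the chain rule. This holds for every ordering cone and each of the three set order relations.

### 4.3 The logarithm is necessary in dimension three.

The scheme $\Phi(A)=(1+\varepsilon)A$ shows that Theorem 4.2 (a) is sharp up to the logarithm in every dimension. For $m=3$ we now obtain the logarithm too.

We use the convex set $Z:=\{(a,b)\mid a,b>0,\ ab\ge1\}$. For $(a,b)\in Z$ and every positive semidefinite $2\times2$ matrix $H$,
$$\begin{pmatrix}aH_{11}&H_{12}\\H_{12}&bH_{22}\end{pmatrix}\ge0.\tag{15}$$

**Lemma 4.4.** *Let $0<\kappa\le1/16$ and $(a_0,b_0):=(1+\kappa,1)$. For $N\in\mathbb N$ there are smooth functions $(a,b):\mathbb R^2\to Z$ and $W_1,W_2:\mathbb R^2\to\mathbb R$ with*
$$\nabla^2W_1=\operatorname{diag}(a-a_0,0)+O(1/N),\qquad\nabla^2W_2=\operatorname{diag}(0,b-b_0)+O(1/N),$$
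*and $|W_i|+|\nabla W_i|=O(1/N)$. The implied constants depend only on $\kappa$. For every disc $D$,*
$$\lim_{N\to\infty}\frac1{\operatorname{vol}D}\int_D|a-a_0|\ge c\kappa\log(1/\kappa)$$
*with an absolute constant $c>0$.*

*Proof.* Put $n:=\lfloor\log_2(1/\kappa)\rfloor$. Choose a smooth 1-periodic function $\psi$ with mean zero and $|\psi|\le1$ which takes each of the values $\pm1$ on a part of the period of measure at least $\frac12(1-\frac1n)$. Let $\Psi$ be periodic with $\Psi''=\psi$.

For $k=1,\dots,n$ define functions of $t\in(\mathbb R/\mathbb Z)^n$ by
$$\begin{aligned}\alpha_k&:=a_{k-1}-1/b_{k-1},&(a_k,b_k)&:=(a_{k-1}+\alpha_k\psi(t_k),\ b_{k-1})&&\text{for odd }k,\\ \alpha_k&:=b_{k-1}-1/a_{k-1},&(a_k,b_k)&:=(a_{k-1},\ b_{k-1}+\alpha_k\psi(t_k))&&\text{for even }k.\end{aligned}$$
Then
$$a_kb_k-1=(a_{k-1}b_{k-1}-1)(1+\psi(t_k)).$$
By induction, all $(a_k,b_k)$ are smooth and take values in $Z$.

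For even $k\le n$, consider the set where $\psi(t_1)=\dots=\psi(t_{k-1})=1$ and $\psi(t_k)=-1$. These sets are disjoint, and the $k$-th has measure at least $2^{-k}/4$. On it, both coordinates are nondecreasing up to step $k-1$, and $a_{k-2}b_{k-2}=1+2^{k-2}\kappa\le2$. Hence $b_{k-2}\le2$ and $\alpha_{k-1}\ge2^{k-3}\kappa$. Moreover $a_kb_k=1$, so nothing changes after step $k$. Thus $a_n-a_0\ge2^{k-3}\kappa$ on this set, and
$$\int|a_n-a_0|\,dt\ge\lfloor n/2\rfloor\,\kappa/32.\tag{16}$$

Substitute $t_k=N^kx_1$ for odd $k$ and $t_k=N^kx_2$ for even $k$. Put $(a,b):=(a_n,b_n)$ and
$$W_1:=\sum_{k\text{ odd}}N^{-2k}\alpha_k\Psi(t_k),\qquad W_2:=\sum_{k\text{ even}}N^{-2k}\alpha_k\Psi(t_k).$$
The function $\alpha_k$ depends only on $t_1,\dots,t_{k-1}$, so each derivative falling on it contributes a factor $O(N^{k-1})$. This gives the stated expansions.

After the substitution, every nonconstant character of the torus has a frequency tending to infinity with $N$. Its average over $D$ therefore tends to zero. By uniform approximation with trigonometric polynomials, the average of $|a-a_0|$ over $D$ tends to the integral in (16). $\square$

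**Theorem 4.5.** *Let $m=3$ and $\Omega=\mathbb R^3\setminus\{0\}$, and let $\omega\subset\Omega$ be compact with nonempty interior. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some linear scheme satisfies*
$$\operatorname{err}(\Phi,\mathcal S)\le\varepsilon\qquad\text{and}\qquad|\nabla^2(h_{\Phi(\mathcal B)}-h_{\mathcal B})|(\omega)\ge c\,\varepsilon\log(1/\varepsilon).$$

*Proof.* After a rotation, a positive multiple of $e^3$ is an interior point of $\omega$. We use the chart with $r=1$. Let $\kappa$ be small, and put $\eta:=\sqrt\kappa$ and $M_\pm:=\operatorname{diag}(1\pm\eta,1)$.

Fix smooth even probability densities $\varphi,\tilde\varphi$ on $\mathbb R^2$ with compact support, such that $\varphi>0$ on $D_2$ and $\tilde\varphi$ is supported in $D_1$. There is $\theta>0$ with $\varphi(y+z)\ge\theta\tilde\varphi(y)$ for all $y$ and all $|z|\le1$. We write $\varphi_\eta:=\eta^{-2}\varphi(\cdot/\eta)$, and likewise $\tilde\varphi_\eta$.

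*Step 1: smoothing.* For $A\in\mathcal C(\mathbb R^3)$ define the support function
$$v_A(l):=\frac12\sum_\pm\int h_A(M_\pm l'+\eta l_3z,\ l_3)\,\varphi(z)\,dz.$$
For a unit vector $l$, this is the expectation of $h_A(l+\xi)$ for a random vector $\xi$ with mean zero and $|\xi|\le c\eta$. If $A\in\mathcal S$, then $h_A$ and $|\cdot|-h_A$ are convex, and Jensen's inequality gives
$$0\le v_A(l)-h_A(l)\le\mathbb E|l+\xi|-1\le\tfrac12\mathbb E|\xi|^2\le c\kappa.\tag{17}$$

For arbitrary $A$ put $H:=\theta\,\nabla^2(h_A^\vee*\tilde\varphi_\eta)\ge0$. This matrix field is linear in $A$ and unchanged by translations of $A$. Hence $H$ and its derivatives up to order two are bounded by $c_\kappa\nu(A)$.

We have $v_A^\vee(x)=\frac12\sum_\pm(h_A^\vee*\varphi_\eta)(M_\pm x)$. For $x\in D_1$ we have $|M_\pm x-x|\le\eta$, so $\varphi_\eta(M_\pm x-y)\ge\theta\tilde\varphi_\eta(x-y)$ for all $y$. Since $\nabla^2h_A^\vee$ is a positive semidefinite measure,
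$$\nabla^2v_A^\vee\ge\frac12\sum_\pm M_\pm HM_\pm=\begin{pmatrix}a_0H_{11}&H_{12}\\H_{12}&b_0H_{22}\end{pmatrix}\quad\text{on }D_1.\tag{18}$$

*Step 2: adding oscillations.* Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $D_{1/2}$ and supported in $\operatorname{int}D_1$. With the functions of Lemma 4.4, let $g_A$ be the homogeneous function which vanishes outside the cone over $D_1$ and satisfies
$$g_A^\vee=\chi\,(H_{11}W_1+H_{22}W_2).$$
Then $g_A^\vee=O(\nu(A)/N)$ and
$$\nabla^2g_A^\vee=\chi\operatorname{diag}\big((a-a_0)H_{11},\,(b-b_0)H_{22}\big)+O(\nu(A)/N),\tag{19}$$
with constants depending only on $\kappa$. Define
$$h_{\Phi(A)}:=v_A+g_A+\kappa\nu(A)|\cdot|.$$

The point $(1-\chi)(a_0,b_0)+\chi(a,b)$ lies in $Z$. By (15), (18) and (19), the Hessian of $v_A^\vee+g_A^\vee$ on $D_1$ is at least $-c_\kappa\nu(A)N^{-1}I$. The last summand contributes at least $c\kappa\nu(A)I$ there. So, for all large $N$ and all $A$ simultaneously, $h_{\Phi(A)}$ is convex on the cone over $D_1$. It is also locally convex outside the support of $g_A$, and is therefore a support function.

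All three summands are linear in $A$, so $\Phi$ is a linear scheme. By (17), $\operatorname{err}(\Phi,\mathcal S)\le c_5\kappa$ for large $N$, with an absolute constant $c_5$.

*Step 3: the image of the ball.* Let $A=\mathcal B$, so that $h_A^\vee(x)=\sqrt{1+|x|^2}$. Then $H_{11}\ge c$ on $D_1$. The function $v_{\mathcal B}^\vee$ is smooth in $(x,\eta)$, even in $\eta$, and equal to $h_{\mathcal B}^\vee$ at $\eta=0$. It therefore differs from $h_{\mathcal B}^\vee$ by $O(\kappa)$ in $C^2(D_1)$.

Let $D\subset D_{1/2}$ be a disc about the origin such that $\lambda(x,1)\in\omega$ for all $x\in D$ and all $\lambda$ in a nondegenerate interval of positive numbers. For large $N$, (19) and Lemma 4.4 give
$$\int_D\big|\partial_1^2(h_{\Phi(\mathcal B)}^\vee-h_{\mathcal B}^\vee)\big|\ge c\int_D|a-a_0|-c'\kappa\ge c\kappa\log(1/\kappa)-c'\kappa,$$
with $c,c'$ independent of $\kappa$. By (3), the theorem follows with $\kappa:=\varepsilon/c_5$. $\square$

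We do not know whether the logarithm is needed for $m\ge4$. Nor do we know whether it is needed if the error is measured on all convex subsets of $\mathcal B$ instead of on $\mathcal S$.

### 4.4 Relation to earlier approximation results.

The closest obstruction known to us is due to Choné and Le Meur [13]. For a wide class of mesh sequences, they exhibit convex functions which are not limits of convex piecewise affine functions. That obstruction depends on the meshes, and in the geometric setting it disappears for suitably rich configurations [6]. Theorem 3.5 and Corollary 4.3 place no restriction on the normal fan. They show that for $m\ge3$ an arbitrarily accurate approximant in a class as in [6] cannot be selected linearly. They also show that the linearity of the representations in [1] and [5] cannot survive any convergent passage to polyhedra.

Proposition 4.1 is a theorem of Korovkin type, and its third step follows Korovkin's comparison argument [9]. Korovkin theorems for derivatives, such as that of Knoop and Pottinger [14], assume convergence of derivatives for the test functions. Here only function values are assumed to converge.

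Three further ideas come from other areas. The passage from a weak type estimate and a sign condition to an estimate in $L^1$ is modeled on De Philippis and Rindler [10]. Lemma 4.4 is a staircase laminate of the kind used by Conti, Faraco and Maggi [12] for counterexamples to $L^1$ estimates such as Ornstein's [11]. Inequality (7) was suggested by the fact that entanglement breaking channels [15] stay away from the identity map.
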